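# NONPARAMETRIC ESTIMATION UNDER UNKNOWN LINEAR DIFFERENTIAL RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

Let $y=f(x)+\varepsilon$ be a regression on $s$ variables, and suppose that $f$ solves a system of linear partial differential equations with polynomial coefficients. Homogeneity, which is Euler's equation, is the simplest case. Every such system has an algebraically defined dimension $k\le s$. We construct a single estimator whose integrated mean squared error is $O(n^{-2\beta/(2\beta+k)})$ whenever $k\ge1$, although it is not told the system, its dimension, or the Sobolev smoothness $\beta$ of $f$. It requires a known bounded region with algebraic boundary, a bounded design density, and a known bound on $\mathbb E(y^2|x)$. Conversely, for every system with $k\geq1$ and every $\beta>(s-k)/2$, knowing the system does not permit a faster rate. This converse holds under uniform design and Gaussian errors, on almost every sufficiently small cube near a generic point.

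## 1. INTRODUCTION

Economic theory rarely supplies a functional form, but it often supplies restrictions, and one would like to know what they are worth in estimation. See Matzkin (1994) for a survey. Tripathi and Kim (2003) answer this question for homogeneity of known degree: imposing it yields the rate of convergence of a regression with one variable fewer. They attribute the tractability of homogeneity to the fact that homogeneous functions form a linear space. They also warn that the restriction may be misspecified.

Two questions arise. How many variables does a general linear restriction remove? And must the econometrician know the restriction to benefit from it?

In this paper we answer both questions for restrictions given by linear differential equations with polynomial coefficients. Homogeneity of degree $r$ is the equation $\sum_i x_i\partial_if=rf$. Additivity is the system $\partial_i\partial_jf=0$, $i\ne j$. Index models and many asset pricing equations are also of this type. We allow any number of equations, of any order, and their leading coefficients may vanish. We assume no ellipticity, no hyperbolicity, and no well posed initial value problem.

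Such a system has a classical dimension $k$, which is informally the number of arguments of the arbitrary functions in its general solution (Kolchin, 1964; Kruglikov and Lychagin, 2006). Our two main results concern $k\geq1$.

* Under Assumption 2.1, one estimator attains the $k$-variable rate for all these systems simultaneously, with no logarithmic loss. If no restriction holds, it attains the unrestricted rate (Theorem 3.1).
* For each system and each $\beta>(s-k)/2$, an estimator that knows the system cannot improve on this rate, on almost every small region near a generic point (Theorem 4.1).

That a model of dimension $k$ should be estimable at the $k$-variable rate is the heuristic dimensionality reduction principle of Stone (1985). Stone (1985, 1994) proved it for additive and interaction models, and Baraud and Birgé (2014) adapt to unknown composite structures. These results, like that of Tripathi and Kim, start from a formula for $f$ in terms of functions of fewer variables. A differential system usually provides no such formula.

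Known differential constraints are studied in physics-informed learning. Doumèche, Bach, Biau, and Boyer (2024) describe the effect of the operator on the rate as an open question. Koshizuka and Sato (2025) treat a fixed finite basis. Doumèche (2026) obtains minimax rates for common classes of equations, with dimension $s-1$ appearing for elliptic equations with constant coefficients. We know of no earlier result that gives the exact exponent for general overdetermined systems with variable coefficients, or that attains it when the system is unknown.

Section 2 states the assumptions and defines $k$. Section 3 constructs the estimator, and Section 4 compares it with estimators that know the restriction. Section 5 discusses the limits of the results, and Section 6 concludes. Proofs are in the Appendixes.

Our notation is as follows. For a region $\Omega\subset\mathbb R^s$, $\|\cdot\|$ is the norm of $L^2(\Omega)$, and $\|\cdot\|_x$ is the $L^2$ norm for the distribution of the regressors. For real $\beta>0$, $\|g\|_\beta$ is the smallest Sobolev norm $H^\beta(\mathbb R^s)$ of an extension of $g$. The polynomials of total degree at most $N$ form the space $\mathcal P_N$, and $\pi_N$ is the orthogonal projection of $L^2(\Omega)$ onto it. Differential equations hold in the sense of distributions, and $P^t$ is the formal transpose of the operator $P$. Positive constants $c$ and $C$ may change from line to line.

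## 2. THE SETUP

We observe $y_i=f(x_i)+\varepsilon_i$, $i=1,\dots,n$.

**Assumption 2.1.**

(i) The known region $\Omega\subset\mathbb R^s$ is nonempty, bounded, and open. Its boundary lies in the zero set of a nonzero polynomial $\rho$.

(ii) The pairs $(y_i,x_i)$ are i.i.d. in $\mathbb R\times\Omega$, with $\mathbb E(\varepsilon|x)=0$ and $\mathbb E(y^2|x)\le L^2$ for a known $L>0$.

(iii) The regressors have an unknown density bounded above by some $K<\infty$.

Boxes, balls, and polyhedra satisfy (i), and $\Omega$ need not be convex or connected. Part (ii) allows heavy tails and arbitrary bounded heteroskedasticity. The density in (iii) may be rough and may vanish.

By a *system* we mean finitely many equations $P_1f=\dots=P_mf=0$, where each $P_j=\sum_\alpha a_{j\alpha}(x)\partial^\alpha$ has real polynomial coefficients. Its consequences form the set
$$\mathcal J=\Big\{\sum_jQ_jP_j:\ Q_j\text{ is a differential operator with rational coefficients}\Big\}.$$
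Let $h(N)$ be the dimension, over the field of rational functions, of the operators of order at most $N$ taken modulo $\mathcal J$. Thus $h(N)$ counts the derivatives of order at most $N$ that the system leaves free at a generic point. For large $N$ it is a polynomial in $N$ (Kolchin, 1964). The *dimension* $k$ of the system is the degree of this polynomial, with $k=0$ if the polynomial is zero.

Because the system will be unknown, we need a class of functions that does not refer to a particular one.

**Definition 2.1.** Let $0\le k\le s$ and $\ell\ge1$ be integers. A function $g\in L^2(\Omega)$ belongs to $\mathcal Z(k,\ell)$ if, for every set $S$ of $k+1$ regressors, it satisfies an equation $P_Sg=0$ on $\Omega$ such that

(a) $P_S$ is nonzero and differentiates only with respect to the regressors in $S$;

(b) $P_S$ has order at most $\ell$, and its coefficients are polynomials in $x$ of degree at most $\ell$.

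When $k=s$ there is no condition. The operators may depend on $g$, so $\mathcal Z(k,\ell)$ is in general not a linear space.

**LEMMA 2.1.** *If a system has dimension at most $k$, then there is an $\ell$ such that all its solutions in $L^2(\Omega)$ belong to $\mathcal Z(k,\ell)$.*

## 3. ESTIMATION HEURISTICS

A smooth function is close to $\pi_Nf$, which is determined by the moments $\int_\Omega x^\alpha f\,dx$, $|\alpha|\le N$. There are about $N^s$ of them. If $Pf=0$, integration by parts gives $\int_\Omega fP^t\varphi\,dx=0$ for every polynomial $\varphi$ vanishing to high enough order on the boundary. These are exact linear relations among the moments. For a single equation, counting them suggests that only about $N^{s-1}$ moments remain free.

For a system, the relations from different equations overlap, and the boundary alone might seem to contribute $N^{s-1}$ free moments. The next result shows that at most a constant times $N^k$ remain. It also shows that polynomially many subspaces serve for all systems at once.

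**LEMMA 3.1.** *Let Assumption 2.1(i) hold. There is a constant $C$, depending only on $s$, $\ell$, and $\deg\rho$, with the following properties for all $N\ge2$ and $0\le k\le s$.*

(i) *For each family $(P_S)$ as in Definition 2.1, the projections $\pi_Ng$ of its solutions in $L^2(\Omega)$ span a space of dimension at most $CN^k$.*

(ii) *For each $\delta\in(0,1)$ there is a list $\mathcal L(k,\ell,N,\delta)$ of at most $(N/\delta)^C$ subspaces of $\mathcal P_N$, each of dimension at most $CN^k$, such that*
$$\min_{V\in\mathcal L}\ \min_{v\in V}\|\pi_Ng-v\|\le\delta\|g\|\qquad\text{for all }g\in\mathcal Z(k,\ell).$$

Part (ii) does not follow by placing a grid on the coefficients, because we have no stability estimate for solutions under changes in the equations. We use instead the fact that the relations among the moments depend algebraically on the coefficients.

The estimator has two steps. First, for $0\le k\le s$, $1\le\ell\le n$, $2\le N\le n$, and each $V\in\mathcal L(k,\ell,N,1/n)$, compute the minimum norm least squares fit in $V$ from the first $\lfloor n/2\rfloor$ observations. Truncate it to $[-L,L]$. Call the resulting candidates $g_j$, and give each the penalty
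$$\Delta_j=\log\{(s+1)n^2|\mathcal L|\},$$
where $\mathcal L$ is the list from which it came. Then $\sum_je^{-\Delta_j}\le1$.

Second, compare the candidates on the remaining observations.¹ Let $\psi(u)=\operatorname{sign}(u)\log(1+|u|+u^2/2)$ and $\eta=1/(32L^2)$, and define
$$T(j,j')=\sum_{i>\lfloor n/2\rfloor}\psi\Big(\eta\big[\{y_i-g_j(x_i)\}^2-\{y_i-g_{j'}(x_i)\}^2\big]\Big).$$
Our estimator $\hat f$ is the first candidate that minimizes
$$\Gamma(j)=\Delta_j+\max_{j'}\{T(j,j')-\Delta_{j'}\}.$$
It depends only on the data, $\Omega$, and $L$.

**THEOREM 3.1.** *Let Assumption 2.1 hold, and let $\beta>0$, $1\le k\le s$, and $\ell\ge1$. There is a constant $C=C(\Omega,L,K,\beta,\ell)$ such that, for all $n\ge2$ and all $g\in\mathcal Z(k,\ell)$ with $\|g\|_\beta\le K$,*
$$\mathbb E\|\hat f-f\|_x^2\le Cn^{-2\beta/(2\beta+k)}+12\|f-g\|_x^2. \tag{1}$$
*In particular, if $\|f\|_\beta<\infty$ and $f$ solves some system of dimension at most $k$, then $\mathbb E\|\hat f-f\|_x^2=O(n^{-2\beta/(2\beta+k)})$.*²

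The constant in (1) does not depend on the size of the coefficients of the equations, or on how close the equations are to degenerating. The last term allows the restriction to hold only approximately.

The class $\mathcal Z(k,\ell)$ contains all smooth functions of the first $k$ regressors. Hence the usual construction with disjoint bumps (Stone, 1982) shows that the rate in (1) is minimax over this class.

## 4. COMPARING $\hat f$ WITH ESTIMATORS THAT KNOW THE RESTRICTION

The last observation leaves open whether a particular system permits a faster rate. So fix a system, let $x$ be uniform on $\Omega$, and let $\varepsilon$ be standard normal and independent of $x$. Define
$$\mathcal R_n(\Omega)=\inf_{\check f}\ \sup_f\ \mathbb E\|\check f-f\|_x^2,$$
where the supremum is over solutions on $\Omega$ with $|f|\le1$ and $\|f\|_\beta\le1$. The infimum is over all estimators, including those that use the system and $\beta$.

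**THEOREM 4.1.** *Let the system have dimension $k\ge1$, and let $\beta>(s-k)/2$. Let $\Omega_0$ be a convex set satisfying Assumption 2.1(i), such as a cube. There is a nonzero polynomial $q$ such that each point with $q(x_0)\neq0$ is the center of an open cube $U$ with the following property.*

*For Lebesgue almost every $(b,t)\in\mathbb R^s\times(0,\infty)$ such that the closure of $\Omega=b+t\Omega_0$ lies in $U$, there are $c,C>0$ with*
$$c(\log n)^{-4\beta}\le n^{2\beta/(2\beta+k)}\mathcal R_n(\Omega)\le C\quad\text{for all large }n, \tag{2}$$
$$n^{2\beta/(2\beta+k)}\mathcal R_n(\Omega)\ge c\quad\text{for infinitely many }n. \tag{3}$$
*The upper bound is attained by $\hat f$.*

On these regions the minimax exponent is therefore exactly $2\beta/(2\beta+k)$. By (3), no estimator has worst case risk of smaller order than the bound attained by $\hat f$.

**Example 4.1.** A function homogeneous of any degree $r$ satisfies Euler's equation, so it lies in $\mathcal Z(s-1,1)$ if it is square integrable. For $s\ge2$ and $\beta=2$, Theorem 3.1 gives $n^{-4/(s+3)}$. This is the integrated counterpart of the rate in Tripathi and Kim (2003). It requires neither $r$, nor a numeraire, nor the knowledge that $f$ is homogeneous.

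**Example 4.2.** Let $\Omega$ lie in the positive orthant, and suppose that $f\in L^2(\Omega)$ has the form
$$f(x)=\sum_{j=1}^Jx^{\zeta_j}\phi_j(u_j(x)).$$
Here $\zeta_j\in\mathbb R^s$, the $\phi_j:\mathbb R^k\to\mathbb R$ are continuous, and the $u_j$ are rational maps without poles in $\Omega$. All are unknown. This covers additive, interaction, multiple index, and projection pursuit models. It also covers the total profit of several plants, each facing $k+1$ of the $s$ prices.

For smooth $\phi_j$, each derivative of $f$ of order at most $N$ is a combination of the $J\binom{N+k}{k}$ functions $x^{\zeta_j}(\partial^\gamma\phi_j)(u_j)$, $|\gamma|\le N$. The coefficients are rational and do not depend on the $\phi_j$. There are $\binom{N+k+1}{k+1}$ such derivatives in any $k+1$ variables, so for large $N$ their coefficient vectors are linearly dependent. This gives an equation $P_Sf=0$, which passes to continuous $\phi_j$ by locally uniform approximation. Thus $f\in\mathcal Z(k,\ell)$ for some $\ell$.

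**Example 4.3.** Let $f$ be an option price as a function of the stock price $x_1$, strike $x_2$, variance $x_3$, and maturity $x_4$. In the model of Heston (1993), $f$ is homogeneous in $(x_1,x_2)$. It also solves a second order equation with polynomial coefficients that contains $x_3\partial_3^2f$. The two equations eliminate every $\partial^\alpha f$ with $\alpha_2\ge1$ or $\alpha_3\ge2$, so $k\le2$. Under the conditions of Theorem 3.1, $\hat f$ attains the two-variable rate without being told the model, its parameters, or the payoff.

## 5. DISCUSSION

We comment on three limits of the results.

First, a general lower bound must be local. A continuous solution of $\sum_ix_i\partial_if=0$ on a ball around the origin is constant, although the equation has dimension $s-1$. We do not know whether "almost every" in Theorem 4.1 can be replaced by "every," or whether the logarithm in (2) can always be removed.

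Second, linearity matters. In the plane, consider the equation
$$\partial_1f\,\Delta\partial_2f=\partial_2f\,\Delta\partial_1f,$$
where $\Delta$ is the Laplacian. Every smooth radial function solves it, and so does every sum of radial bumps with disjoint supports. These sums already give the lower bound for unrestricted regression on two variables. Hence this nonlinear equation does not improve the minimax rate at all.

Third, our results concern integrated error and rates. The number $k$ does not determine the error at a given point. A harmonic function, for instance, has $k=s-1$, but under uniform design its value at an interior point can be estimated at the parametric rate by averaging over a ball. We also make no claim that $\hat f$ is practical, because its lists are very long.

## 6. CONCLUSION

The gain of one variable from homogeneity is a case of a general rule for linear differential restrictions with polynomial coefficients. Under the conditions stated above, and for $k\geq1$:

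(i) A restriction of dimension $k$ makes the $k$-variable rate attainable.

(ii) This rate is attainable without knowing the restriction, by an estimator that keeps the unrestricted rate when no restriction holds.

(iii) For $\beta>(s-k)/2$, on almost every small region near a generic point, knowing the restriction does not improve the rate.

## NOTES

1. The function $\psi$ is due to Catoni (2012). The selection rule follows the min-max ideas of Audibert and Catoni (2011) and Baraud, Birgé, and Sart (2017).

2. For $k=0$ and $\beta\ge1/2$, the same proof with $N=n$ gives (1) with first term $C(\log n)/n$.

## REFERENCES

Audibert, J.-Y. & O. Catoni (2011) Robust linear least squares regression. *Annals of Statistics* 39, 2766–2794.

Baraud, Y. & L. Birgé (2014) Estimating composite functions by model selection. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 50, 285–314.

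Baraud, Y., L. Birgé, & M. Sart (2017) A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae* 207, 425–517.

Bernstein, I.N. (1972) The analytic continuation of generalized functions with respect to a parameter. *Functional Analysis and Its Applications* 6, 273–285.

Canuto, C. & A. Quarteroni (1982) Approximation results for orthogonal polynomials in Sobolev spaces. *Mathematics of Computation* 38, 67–86.

Catoni, O. (2012) Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 48, 1148–1185.

Chyzak, F., M. Kauers, & B. Salvy (2009) A non-holonomic systems approach to special function identities. In *Proceedings of ISSAC 2009*, pp. 111–118.

Coutinho, S.C. (1995) *A Primer of Algebraic D-Modules*. Cambridge University Press.

Doumèche, N. (2026) Minimax rates for imperfect physics-informed regression. arXiv:2610.29532.

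Doumèche, N., F. Bach, G. Biau, & C. Boyer (2024) Physics-informed kernel learning. arXiv:2409.13786.

Gohberg, I., P. Lancaster, & L. Rodman (1982) *Matrix Polynomials*. Academic Press.

Heston, S.L. (1993) A closed-form solution for options with stochastic volatility with applications to bond and currency options. *Review of Financial Studies* 6, 327–343.

Kolchin, E.R. (1964) The notion of dimension in the theory of algebraic differential equations. *Bulletin of the American Mathematical Society* 70, 570–573.

Koshizuka, T. & I. Sato (2025) Understanding generalization in physics informed models through affine variety dimensions. arXiv:2501.18879.

Kruglikov, B. & V. Lychagin (2006) Dimension of the solutions space of PDEs. arXiv:math/0610789.

Matzkin, R. (1994) Restrictions of economic theory in nonparametric methods. In *Handbook of Econometrics*, vol. IV. Elsevier.

Mourtada, J., T. Vaškevičius, & N. Zhivotovskiy (2021) Distribution-free robust linear regression. arXiv:2102.12919.

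Pollack, R. & M.-F. Roy (1993) On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences, Série I* 316, 573–577.

Riquier, C. (1910) *Les systèmes d'équations aux dérivées partielles*. Gauthier-Villars.

Stein, E.M. (1970) *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Stone, C.J. (1982) Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10, 1040–1053.

Stone, C.J. (1985) Additive regression and other nonparametric models. *Annals of Statistics* 13, 689–705.

Stone, C.J. (1994) The use of polynomial splines and their tensor products in multivariate function estimation. *Annals of Statistics* 22, 118–171.

Tripathi, G. & W. Kim (2003) Nonparametric estimation of homogeneous functions. *Econometric Theory* 19, 640–663.

Tsybakov, A.B. (2009) *Introduction to Nonparametric Estimation*. Springer.

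Warren, H.E. (1968) Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* 133, 167–178.

## APPENDIX A: TECHNICAL DETAILS—UPPER BOUNDS

**Proof of Lemma 2.1.** This is a standard elimination argument; see Chyzak, Kauers, and Salvy (2009). Fix a set $S$ of $k+1$ regressors. For large $N$ we have $\binom{N+k+1}{k+1}>h(N)$. Hence some nonzero $P_S=\sum_jQ_jP_j\in\mathcal J$ differentiates only in the variables of $S$. Multiply on the left by a common denominator, so that all the $Q_j$ have polynomial coefficients. Then $P_S$ annihilates every distributional solution. Choose $\ell$ large enough for the finitely many sets $S$. ∎

The next lemma is a quantitative version of a classical argument for modules over the Weyl algebra. That argument combines the dimension counting of Bernstein (1972) with Kashiwara's lemma; see Coutinho (1995). The polynomial bound on the level of the relations is what will allow the system to be unknown.

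Let $X_1,\dots,X_s,D_1,\dots,D_s$ be linear maps of a real vector space. Suppose that $D_iX_i-X_iD_i=1$ and that all other pairs commute. Let $F_\nu$ and $R_\nu$ be increasing sequences of finite dimensional subspaces. Say that $(F,R)$ has *growth* $(a,C,b)$, where $b$ is a positive integer, if
$$\dim\,(F_\nu+R_{\nu^b})/R_{\nu^b}\le C\nu^a\qquad\text{for all }\nu\ge2.$$

**LEMMA A.1.** *Suppose that each $X_i$ and $D_i$ maps $F_\nu$ into $F_{\nu+1}$ and $R_\nu$ into $R_{\nu+1}$. If $(F,R)$ has growth $(a,C,b)$ with $a\ge s$, then $(F,R+\sum_iD_iF)$ has growth $(a-s,C',b')$, where $C'$ and $b'$ depend only on $s,a,C,b$.*

**Proof of Lemma A.1.** Write $X=X_s$, $D=D_s$, and $R'_\nu=R_\nu+DF_\nu$. The maps with index below $s$ commute with $D$, so they send $R'_\nu$ into $R'_{\nu+1}$. By induction on $s$, it suffices to show that $(F,R')$ has growth with exponent $a-1$.

We first claim that
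$$u\in F_p,\quad D^ju\in R_t\quad\Longrightarrow\quad u\in R_{t+j}+DF_{p+2j}. \tag{A.1}$$
This is trivial for $j=0$. For $j\ge1$, put $v=DXu-ju\in F_{p+2}$. Because $D^jX=XD^j+jD^{j-1}$, we have $D^{j-1}v=XD^ju\in R_{t+1}$. By induction $v\in R_{t+j}+DF_{p+2j}$. The same is then true of $u=(DXu-v)/j$.

Fix $\nu\ge2$ and let $\Lambda=(2\nu)^b$. The subspaces
$$W_j=\{u\in F_{2\nu}:D^ju\in R_{\Lambda+j}\}$$
increase with $j$, and $W_0$ has codimension at most $C(2\nu)^a$ in $F_{2\nu}$. Hence $W_j=W_{j+1}=:W$ for some $j\le C(2\nu)^a$.

If $u\in F_{2\nu-1}$ and $Du\in W_j$, then $u\in W_{j+1}=W$. So, with $d_i=\dim(F_i+W)/W$,
$$\dim(DF_i+W)/W\ge d_i\qquad\text{for }i<2\nu.$$
Because $d_{2\nu}\le C(2\nu)^a$, some $i\in[\nu,2\nu-1]$ satisfies $d_{i+1}-d_i\le2^aC\nu^{a-1}$. For this $i$, the space $F_\nu\subset F_{i+1}$ has dimension at most $2^aC\nu^{a-1}$ modulo $W+DF_i$.

By (A.1), $W+DF_i\subset R'_{\Lambda+2j}$. Finally, $\Lambda+2j\le(2\nu)^b+2C(2\nu)^a\le\nu^{b'}$ for a suitable $b'$ independent of $\nu$. ∎

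**Proof of Lemma 3.1.** For $k=s$, take the single space $\mathcal P_N$. Assume $k<s$. All constants in this proof depend only on $s$, $\ell$, and $\deg\rho$.

*Step 1: An algebra of operators.* Fix a family $(P_S)$. Give the multi-index $\alpha$ the weight $w\cdot\alpha$, where $w_i=(\ell+1)^{i-1}$. Distinct multi-indices of order at most $\ell$ have distinct weights. Let $a_S(x)\partial^{\alpha_S}$ be the nonzero term of $P_S$ with the largest weight. Put
$$q=\Big(\rho\prod_Sa_S\Big)^2,\qquad e=2(\deg\rho+2^s\ell),\qquad A_i=\{u/q^i:u\in\mathcal P_{2ei}\}.$$
Then $\deg q\le e$, and
$$A_i\subset A_{i+1},\qquad A_iA_j\subset A_{i+j},\qquad \partial_rA_i\subset A_{i+1}.$$
Let $G_\nu$ be the real span of the operators $a\partial^\alpha$ with $a\in A_i$ and $i+w\cdot\alpha\le\nu$. Leibniz's rule gives $G_\nu G_\mu\subset G_{\nu+\mu}$. Moreover, $1/a_S\in A_1$ and
$$a_S^{-1}P_S=\partial^{\alpha_S}-\sum_{w\cdot\sigma<w\cdot\alpha_S}c_{S\sigma}\partial^\sigma,\qquad c_{S\sigma}\in A_1.$$

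Consider a generator $a\partial^\alpha$ of $G_\nu$ with $\alpha=\gamma+\alpha_S$ for some multi-index $\gamma$. Subtracting $a\partial^\gamma a_S^{-1}P_S\in G_{\nu+1}P_S$ leaves a sum of generators of $G_\nu$ whose multi-indices have smaller weight. We repeat this as long as possible. It follows that, modulo $\sum_SG_{\nu+1}P_S$, the space $G_\nu$ is spanned by terms $a\partial^\alpha$ in which $a\in A_\nu$, $|\alpha|\le\nu$, and $\alpha$ dominates no $\alpha_S$ coordinatewise.

Such an $\alpha$ has at most $k$ entries of size $\ell$ or more. There are thus $O(\nu^k)$ of them, and $\dim A_\nu=O(\nu^s)$.

*Step 2: Counting relations.* For $\lambda>0$, let $X_i$ and $D_i$ be left multiplication on $\bigcup_\nu G_\nu$ by $x_i$ and by
$$\partial_i+\lambda(\partial_iq)/q^2=e^{\lambda/q}\,\partial_i\,e^{-\lambda/q},$$
respectively. They satisfy the commutation relations of Lemma A.1. Put $F_\nu=G_{\kappa\nu}$, where $\kappa=\max(2,w_s)$, and $R_\nu=\sum_SF_\nu P_S$. Each $X_i$ and $D_i$ raises the index of both sequences by at most one. By Step 1, $(F,R)$ has growth $(s+k,C,2)$.

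Because $\mathcal P_N\subset F_N$, Lemma A.1 gives a level $\Lambda=N^{b'}$ for which
$$W_\lambda=\mathcal P_N\cap\Big(\sum_SF_\Lambda P_S+\sum_iD_iF_\Lambda\Big) \tag{A.2}$$
has codimension at most $CN^k$ in $\mathcal P_N$. Neither $C$ nor $b'$ depends on $\lambda$.

*Step 3: The relations annihilate solutions.* Let $g\in L^2(\Omega)$ solve all the equations $P_Sg=0$. For $Q\in\bigcup_\nu G_\nu$, define
$$I(Q)=\int_{\Omega\cap\{q>0\}}g\,Q^t(e^{-\lambda/q})\,dx.$$
The function $\varphi=Q^t(e^{-\lambda/q})$ and all its derivatives are $O(q^j)$ on $\Omega$ for every $j$. In particular, the integral exists.

The transpose of $\partial_i+\lambda(\partial_iq)/q^2$ annihilates $e^{-\lambda/q}$, so $I(D_iQ)=0$.

Next, let $\chi$ be smooth, zero on $(-\infty,1]$, and one on $[2,\infty)$. Because $q$ vanishes on the boundary, $\chi(q/\tau)\varphi$ has compact support in $\Omega$. As $\tau\downarrow0$, it converges uniformly to $\varphi$, together with all derivatives. Hence $I(QP_S)=\int gP_S^t\varphi\,dx=0$.

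Thus $I$ vanishes on $W_\lambda$, which means that $\pi_N(e^{-\lambda/q}g)$ is orthogonal to $W_\lambda$. Choose a sequence $\lambda\downarrow0$ along which the orthogonal projections of $\mathcal P_N$ onto $W_\lambda$ converge. The limit $\Pi$ is an orthogonal projection that does not depend on $g$. Since $q>0$ almost everywhere, dominated convergence gives
$$\Pi\pi_Ng=0,\qquad\dim\ker\Pi\le CN^k. \tag{A.3}$$
This proves (i).

*Step 4: Varying the equations.* Let $\theta$ collect $\lambda$ and the numerical coefficients of $q$ and of all the $P_S$. Its dimension is bounded by a constant.

Multiply the members of $\mathcal P_N$, and the generators of the sum in (A.2), on the left by $q^{\kappa\Lambda+2}$. We obtain operators with polynomial coefficients, of order and degree $O(\Lambda)$. Their numerical coefficients are polynomials in $\theta$ of degree $O(\Lambda)$. Therefore, in an orthonormal basis of $\mathcal P_N$,
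$$W_\lambda=\{v:A(\theta)v\in\operatorname{range}B(\theta)\},$$
where $A$ and $B$ are matrices of size at most $N^C$ with polynomial entries of degree at most $N^C$.

For $z_1,z_2>0$, define
$$\Phi(\theta,z_1,z_2)=z_2\big\{z_2I+z_1A^\top(z_1I+BB^\top)^{-1}A\big\}^{-1}.$$
As $z_1\downarrow0$, the matrix $z_1(z_1I+BB^\top)^{-1}$ tends to the projection onto the orthogonal complement of the range of $B$. Letting $z_1\downarrow0$ and then $z_2\downarrow0$ therefore takes $\Phi$ to the projection onto $W_\lambda$. So every $\Pi$ in (A.3) lies in the closure of the image of $\Phi$.

We have $0\le\Phi\le I$. By Cramer's rule, its entries are ratios $p_{ij}/p_0$ of polynomials in $(\theta,z_1,z_2)$ of degree at most $N^C$, with $p_0>0$. Let $\tau=\delta/\dim\mathcal P_N$. The signs of the polynomials
$$p_{ij}-r\tau p_0,\qquad r\in\mathbb Z,\quad|r|\le1+1/\tau,$$
determine every entry to within $\tau$, and hence $\Phi$ to within $\delta$ in operator norm.

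A collection of $T$ real polynomials of degree at most $d$ in $v$ variables has at most $(C_vTd)^v$ sign patterns, zeros included (Warren, 1968; Pollack and Roy, 1993). Hence the closure of the image of $\Phi$ is covered by at most $(N/\delta)^C$ sets of diameter at most $\delta$.

From each of these sets that contains a projection $\Pi$ arising in (A.3), select one. Let $\mathcal L$ consist of the kernels of the selected projections. For $g\in\mathcal Z(k,\ell)$, take $\Pi$ from (A.3) and a selected $\Pi'$ within $\delta$ of it. The distance from $\pi_Ng$ to $\ker\Pi'$ is $\|(\Pi'-\Pi)\pi_Ng\|\le\delta\|g\|$. ∎

**Proof of Theorem 3.1.** Condition on the first half of the sample. Let $n_2=n-\lfloor n/2\rfloor$ and $r_j=\|g_j-f\|_x^2$, and fix an index $*$. The variable
$$Z=(y-g_*)^2-(y-g_j)^2=(g_j-g_*)(2y-g_*-g_j)$$
satisfies $\mathbb EZ=r_*-r_j$ and $\mathbb EZ^2\le32L^2(r_*+r_j)$. Because $e^{\psi(u)}\le1+u+u^2/2$ for all real $u$,
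$$\mathbb Ee^{T(*,j)}\le\exp\{n_2\eta(3r_*-r_j)/2\}.$$
Put $\xi=\max_j\{T(*,j)+n_2\eta r_j/2-\Delta_j\}$. Jensen's inequality and $\sum_je^{-\Delta_j}\le1$ give $\mathbb E\xi\le3n_2\eta r_*/2$.

Let $\hat\jmath$ be the selected index. Since $T$ is antisymmetric,
$$n_2\eta r_{\hat\jmath}/2-\xi-\Delta_*\le\Gamma(\hat\jmath)\le\Gamma(*)\le\xi+\Delta_*.$$
Taking expectations over both halves of the sample yields
$$\mathbb E\|\hat f-f\|_x^2\le6\,\mathbb Er_*+4\Delta_*/(n_2\eta). \tag{A.4}$$

We may assume $n\ge\ell$, because the risk never exceeds $4L^2$. Take $N=\max(2,\lceil n^{1/(2\beta+k)}\rceil)\le n$. Polynomial approximation on a cube containing $\Omega$ gives $\|g-\pi_Ng\|\le CN^{-\beta}\|g\|_\beta$ (Canuto and Quarteroni, 1982). By Lemma 3.1, some $V\in\mathcal L(k,\ell,N,1/n)$ contains a $v$ with $\|g-v\|\le C(N^{-\beta}+n^{-1})$. Let $*$ index the fit in this $V$. Then $\Delta_*\le C\log n$.

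Theorem 1 of Mourtada, Vaškevičius, and Zhivotovskiy (2021) states that, if $\mathbb E(y^2|x)\le L^2$, truncated least squares on $n_1$ observations satisfies
$$\mathbb Er_*\le\inf_{v\in V}\|f-v\|_x^2+\frac{8L^2\dim V}{n_1+1}.$$
By Assumption 2.1(iii), the right side is at most $2\|f-g\|_x^2+C(N^{-2\beta}+n^{-2}+N^k/n)$. Substitute this in (A.4). Because $k\ge1$, the term $(\log n)/n$ is of smaller order than the stated rate, and (1) follows. The last assertion follows from Lemma 2.1. ∎

## APPENDIX B: TECHNICAL DETAILS—LOWER BOUNDS

We need a space of solutions, of dimension proportional to $N^k$, on which each differentiation costs a factor of order $N$. Markov's inequality for polynomials would give only $N^2$. Lemmas B.1–B.3 recover the factor $N$ on most regions and on most of any given space of polynomials.

The *defect* of an inequality $|Ac|\le M|Bc|$ is the least codimension of a subspace of vectors $c$ on which it holds. It equals the number of positive eigenvalues of $A^*A-M^2B^*B$. It is therefore measurable in $(A,B)$ and unchanged by complexification. We write $\|A\|_1$ for the sum of the singular values of $A$. Primes denote derivatives.

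**LEMMA B.1.** *Let $Q$ and $O$ be complex matrix polynomials with $Q^*Q=O^*O$ on $\mathbb R$. Suppose that $O(z)$ is square and invertible for $\operatorname{Im}z\ge0$. Then $V=QO^{-1}$ satisfies*
$$\int_{\mathbb R}\|V'(t)\|_1\,dt\le2\pi\deg\det O.$$

**Proof of Lemma B.1.** We use induction on $\deg\det O$, by the classical device of removing Blaschke–Potapov factors. Note that $V(t)$ is an isometry for real $t$. If $\det O$ is constant, then $V$ is a polynomial bounded on $\mathbb R$, and so is constant.

Otherwise $O(w)c=0$ for some $c\ne0$ and some $w$ with $\operatorname{Im}w<0$. Change basis so that $c$ is the first coordinate vector. Let $\Pi$ be the orthogonal projection onto the span of $Q(w)c$, which may be zero. The polynomial identity $Q(\bar z)^*Q(z)=O(\bar z)^*O(z)$, evaluated at $z=w$ and applied to $c$, gives $\Pi Q(\bar w)=0$.

Put
$$B(z)=I-\Pi+\frac{z-w}{z-\bar w}\,\Pi.$$
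Then $B$ is unitary on $\mathbb R$, and $BQ$ is a polynomial. The first columns of $BQ$ and $O$ both vanish at $w$. Dividing these columns by $z-w$ gives a new pair that satisfies the hypotheses. Its quotient is $BV$, and the degree of its determinant is smaller by one. Finally, $\|V'\|_1\le\|(BV)'\|_1+\|B'\|_1$ and $\int\|B'\|_1\,dt\le2\pi$. ∎

**LEMMA B.2.** *Let $P(t)$ be a matrix polynomial with $m$ columns and degree at most $d$, where $d\ge1$. Suppose that $P(1)$ is injective and that, for every $c$, $|P(t)c|$ is even in $t$ and nondecreasing for $t\ge0$. For $M>0$, let $\nu(t)$ be the defect of $|tP'(t)c|\le M|P(t)c|$. Then*
$$\int_1^2\nu(t)\,dt\le Cmd/M$$
*for an absolute constant $C$.*

**Proof of Lemma B.2.** Normalize so that $P(1)^*P(1)=I$. Because $\nu\le m$, we may assume $\mu=M/6\ge1$. Let $Q(t)$ be the matrix obtained by stacking $tP(t)$, $I$, and $(t/2)^{d+1}I$, and let $G=Q^*Q$ on $\mathbb R$.

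The matrix polynomial $G$ is even and has positive definite leading coefficient. It satisfies $G\ge I$ and $tG'\ge0$. For $|t|\le1$ we have $G\le(1+2t^2)I$. Chebyshev's bound on the growth of a polynomial then gives $\det G(t)\le3^m(2t)^{2m(d+1)}$ for $t\ge1$. Hence
$$\int_0^\infty t^{-2}\log\det G(t)\,dt\le Cmd. \tag{B.1}$$

By spectral factorization (Gohberg, Lancaster, and Rodman, 1982), $G=O^*O$ on $\mathbb R$ for a square matrix polynomial $O$ that is invertible for $\operatorname{Im}z\ge0$. It has degree $d+1$ and an invertible leading coefficient. Thus
$$H(z)=zO'(z)O(z)^{-1}$$
is bounded and holomorphic on the closed upper half plane. On $\mathbb R$,
$$H+H^*=(O^*)^{-1}tG'O^{-1}\ge0.$$
By the minimum principle, $H+H^*\ge0$ throughout the half plane. Consequently,
$$(I+H/\mu)^*(I+H/\mu)\ge I+H^*H/\mu^2. \tag{B.2}$$

It follows that $u=\log|\det(I+H/\mu)|$ and $v=\operatorname{Re}\operatorname{tr}H/\mu$ are bounded, nonnegative, and harmonic. Because $H(0)=0$, we have $u(iy)-v(iy)=O(y^2)$ as $y\downarrow0$. As in the classical proof of Kolmogorov's weak type inequality, divide the Poisson formulas at $iy$ by $y$ and let $y\downarrow0$. Monotone convergence gives
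$$\int_{\mathbb R}\frac{u(t)}{t^2}\,dt=\int_{\mathbb R}\frac{v(t)}{t^2}\,dt=\frac1\mu\int_0^\infty\frac{(\log\det G)'(t)}{t}\,dt\le\frac{Cmd}{\mu}.$$
The last step uses integration by parts and (B.1).

By (B.2), the number of singular values of $H(t)$ above $\mu$ is at most $2u(t)/\log2$. Its integral over $[1,2]$ is therefore at most $Cmd/\mu$. By Lemma B.1, the same bound holds for the number of singular values of $V'(t)$ above $\mu$, where $V=QO^{-1}$.

Now $Q'=(V'+VH/t)O$. So for $t\in[1,2]$, the defect of $|Q'c|\le2\mu|Qc|$ is at most the sum of these two numbers. On this interval $|Qc|^2\le6|Pc|^2$. Hence $|Q'c|\le2\mu|Qc|$ implies
$$|tP'c|\le|Q'c|+|Pc|\le(2\sqrt6\,\mu+1)|Pc|\le M|Pc|.\qquad∎$$

**LEMMA B.3.** *Let $\Omega_0$ be nonempty, bounded, open, and convex, and let $\mathcal C\subset\mathbb R^s\times(0,\infty)$ be compact. Let $E\subset\mathcal P_N$ have dimension $m$, where $N\ge1$, and let $M>0$. There is a measurable function $\nu$ on $\mathcal C$ with*
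$$\int_{\mathcal C}\nu(b,t)\,db\,dt\le C(\Omega_0,\mathcal C)\,mN/M$$
*such that, in $L^2(b+t\Omega_0)$, the inequalities $\|\partial_if\|\le M\|f\|$, $i=1,\dots,s$, hold on a subspace of $E$ of codimension at most $\nu(b,t)$.*

**Proof of Lemma B.3.** Fix $a\in\Omega_0$ and change variables from $(b,t)$ to $(z,t)$, where $z=b+ta$. This preserves Lebesgue measure.

For fixed $z$ and $t_0>0$, define $P(u)f$ to be the polynomial $y\mapsto u^sf(z+u^2y)$, with the norm of $L^2(t_0(\Omega_0-a))$. The norm of $P(u)f$ equals the norm of $f$ on $z+t_0u^2(\Omega_0-a)$. By convexity, it is nondecreasing in $|u|$. Also, $P$ has degree at most $2N+s$, and
$$uP'(u)f=P(u)\{sf+2(x-z)\cdot\nabla f\}.$$

Cover the range of $t$ by finitely many intervals $[t_0,4t_0]$. Apply Lemma B.2 with $t=t_0u^2$, and integrate over $z$. We find that the defect of
$$\|sf+2(x-b-ta)\cdot\nabla f\|\le\mu\|f\|$$
has integral at most $CmN/\mu$ over $\mathcal C$.

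Use this for $s+1$ points $a_0$ and $a_0+\tau e_i$ of $\Omega_0$, where the $e_i$ are the coordinate vectors. Let $\nu$ be the sum of the defects. On the intersection of the corresponding subspaces, subtraction gives $\|\partial_if\|\le\mu\|f\|/(t\tau)$. Take $\mu=M\tau\min_{\mathcal C}t$. ∎

The next lemma is a form of the existence theorem of Riquier (1910). We include a proof because we need a uniform bound.

**LEMMA B.4.** *For every system there are a nonzero polynomial $q$ and a set of "free" multi-indices, exactly $h(N)$ of which have order at most $N$, with the following property. If $q(x_0)\ne0$, there is an $r\in(0,1]$ such that any choice of Taylor coefficients in $[-1,1]$ at the free multi-indices is realized at $x_0$ by a real solution. This solution depends linearly on the choice. It is holomorphic and bounded by $2^s$ on the complex polydisc of radius $4r$ around $x_0$.*

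**Proof of Lemma B.4.** Order the multi-indices first by total order and then lexicographically. The leading multi-indices of the nonzero members of $\mathcal J$ form a set that is closed under addition of multi-indices. By Dickson's lemma it has finitely many coordinatewise minimal elements $\alpha_l$. Choose
$$Q_l=\partial^{\alpha_l}-\sum_{\sigma<\alpha_l}c_{l\sigma}(x)\partial^\sigma\in\mathcal J,$$
and let $q$ be a common denominator of the $c_{l\sigma}$.

Call a multi-index free if it is not leading for any member of $\mathcal J$. Division by the $Q_l$ reduces every operator, without raising its order, to a combination of free derivatives. This combination is unique modulo $\mathcal J$. The count $h(N)$ follows. If the operator has coefficients in $\mathbb R[x,1/q]$, so does its reduced form.

Let numbers $u_\sigma$ with $|u_\sigma|\le\sigma!$ be given for the free $\sigma$. If $\partial^\alpha$ reduces to $\sum_\sigma a_\sigma\partial^\sigma$, put $u_\alpha=\sum_\sigma a_\sigma(x_0)u_\sigma$. Reduction is linear over the rational functions. Hence the formal series
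$$f=\sum_\alpha u_\alpha(x-x_0)^\alpha/\alpha!$$
satisfies $(Qf)(x_0)=0$ for every $Q\in\mathcal J$ with coefficients in $\mathbb R[x,1/q]$. Taking $Q=\partial^\gamma P_j$ shows that $f$ is a formal solution. Taking $Q=\partial^\gamma Q_l$ gives, for $\alpha=\gamma+\alpha_l$,
$$u_\alpha=\sum_{\sigma<\alpha_l}\sum_{\delta}\binom\gamma\delta\partial^\delta c_{l\sigma}(x_0)\,u_{\gamma-\delta+\sigma}, \tag{B.3}$$
where $\delta\le\gamma$ coordinatewise.

Choose positive integers $w_i$ such that $w\cdot\sigma<w\cdot\alpha_l$ whenever $\sigma<\alpha_l$. For example, take $w_i=J^s+J^{s-i}$ with $J$ large. We claim that $|u_\alpha|\le|\alpha|!\,\vartheta^{w\cdot\alpha}$ for a sufficiently large $\vartheta\geq1$.

This is clear for free $\alpha$. For the others, use induction on $w\cdot\alpha$. In (B.3) we have
$$|\partial^\delta c_{l\sigma}(x_0)|\le C_0^{1+|\delta|}\delta!,\qquad \binom\gamma\delta\delta!\,|\gamma-\delta+\sigma|!\le|\alpha|!,$$
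and $w\cdot(\gamma-\delta+\sigma)\le w\cdot\alpha-1-|\delta|$. The induction therefore closes once $\sum_\sigma\sum_\delta(C_0/\vartheta)^{1+|\delta|}\le1$, which holds for large $\vartheta$.

Because $|\alpha|!\le s^{|\alpha|}\alpha!$, we obtain $|u_\alpha|/\alpha!\le C_1^{|\alpha|}$ with $C_1\ge1$. Take $4r=1/(2C_1)$. ∎

**Proof of Theorem 4.1.** The upper bound follows from Lemma 2.1 and Theorem 3.1 with $L^2=2$.

For the lower bounds, take $q$ and $r$ from Lemma B.4, and let $U$ be the cube around $x_0$ with half side $r$. It suffices to treat a compact set $\mathcal C$ of admissible pairs $(b,t)$. Let $E_N$ be the space of solutions from Lemma B.4 whose free coefficients vanish beyond order $N$. Then $\dim E_N=h(N)\ge cN^k$ for large $N$. For $f\in E_N$, let $|f|_*$ be the largest absolute value of a free coefficient.

*Step 1: Approximation by polynomials.* We claim that, uniformly over $\mathcal C$,
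$$\|f\|\ge C^{-N}|f|_*\qquad\text{for }f\in E_N,\ N\ge1. \tag{B.4}$$
Normalize so that $|f|_*=2^{-s}$. Then $|f|\le1$ on the polydisc of radius $4r$. By Cauchy's estimate, the supremum of $|f|$ on the polydisc of radius $r$ is at least $2^{-s}r^N$.

Each region $\Omega$ contains a real cube of a fixed size. Apply the two constants theorem of complex analysis in one variable at a time. It bounds the preceding supremum by a fixed positive power of the maximum of $|f|$ on this cube. The gradient of $f$ is bounded on $U$, so that maximum is at most $C\|f\|^{2/(s+2)}$. This proves (B.4).

Fix an integer $p>\max(\beta,s/2+1)$. Let $Tf$ be the Taylor polynomial of $f$ at $x_0$ of degree $AN$. Cauchy's estimates give $|\partial^\alpha(f-Tf)|\le C2^{-AN}|f|_*$ on $U$ for $|\alpha|\le p$. By (B.4), we can fix the integer $A$ so that
$$\|\partial^\alpha(f-Tf)\|\le\|f\|\qquad\text{for }|\alpha|\le p. \tag{B.5}$$

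*Step 2: A large space of smooth solutions.* Let $M\ge N$. Apply Lemma B.3 to each of the spaces $\partial^\alpha TE_N$ with $|\alpha|<p$. Pull the resulting subspaces back to $E_N$ and intersect them. This gives a subspace $W$ whose codimension is bounded by a function with integral at most $Ch(N)N/M$ over $\mathcal C$.

On $W$ we have $\|\partial^\alpha Tf\|\le M^{|\alpha|}\|Tf\|$ for $|\alpha|\le p$. By (B.5), $\|\partial^\alpha f\|\le3M^{|\alpha|}\|f\|$. A bounded convex region has an extension operator that is bounded on both $L^2$ and $H^p$ (Stein, 1970, Ch. VI). Interpolation and the Sobolev inequalities therefore give
$$\|f\|_\beta\le CM^\beta\|f\|,\qquad\sup_\Omega|f|\le CM^{s/2}\|f\|,\qquad\sup_\Omega|\nabla f|\le CM^{s/2+1}\|f\| \tag{B.6}$$
for $f\in W$.

Call $(b,t)$ *good for* $(N,M)$ if $\dim W\ge h(N)/2$. By Markov's inequality, all pairs in $\mathcal C$ are good except for a set of measure at most $CN/M$.

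*Step 3: The risk at a good pair.* Fix $(b,t)$. Suppose that it is good for $(N,M)$, where $N\le M\le N(\log_2N)^2$, and that $n\le N^{2\beta+k}$. We show that, for large $N$,
$$\mathcal R_n(\Omega)\ge cM^{-2\beta}. \tag{B.7}$$

Let $\varphi_1,\dots,\varphi_m$ be an orthonormal basis of $W$, so that $m\ge cN^k$. For independent uniform signs $\omega_i$, put
$$f_\omega=\delta\sum_i\omega_i\varphi_i,\qquad\delta=c_0M^{-\beta}m^{-1/2}.$$
By (B.6), $\|f_\omega\|_\beta\le1$ if $c_0$ is small.

The Kullback divergence between the sample distributions for two sign vectors differing in one place is $2n\delta^2/\operatorname{vol}(\Omega)\le C$. Assouad's argument (Tsybakov, 2009, Sect. 2.7) then shows that every estimator has risk at least $cm\delta^2$ on average over $\omega$.

It remains to impose $|f_\omega|\le1$. By (B.6), $\sum_i\varphi_i(x)^2\le CM^s$. Hence
$$\delta^2\sum_i\varphi_i(x)^2\le CM^{s-2\beta}N^{-k}\le N^{-\gamma}$$
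for some $\gamma>0$ and all large $N$, because $2\beta>s-k$. Hoeffding's inequality gives
$$\Pr\{|f_\omega(x)|>1/2\}\le2\exp(-N^\gamma/8).$$
The gradient of $f_\omega$ is bounded by a power of $N$. A union bound over a grid of polynomial size therefore yields $\Pr\{\sup_\Omega|f_\omega|>1\}=o(1)$.

Projecting an estimator onto the $L^2$ ball of radius $\delta\sqrt m$ does not increase its loss at any $f_\omega$, and it makes that loss at most $Cm\delta^2$. The inadmissible sign vectors then contribute only $o(m\delta^2)$ to the average risk. Because $m\delta^2=c_0^2M^{-2\beta}$, this proves (B.7).

*Step 4: Almost every region.* First take $N=2^j$ and $M=j^2N$. The exceptional sets have summable measures. By the Borel–Cantelli lemma, almost every $(b,t)$ is good for all large $j$. Given $n$, use the least $j$ with $n\le N^{2\beta+k}$. Then (B.7) gives the lower bound in (2).

Next take $N=2^j$ and $M=JN$ for a fixed positive integer $J$. By Fatou's lemma, the pairs that are good for only finitely many $j$ lie in a set of measure at most $C/J$. Letting $J\to\infty$, we see that almost every pair is good for some $J$ and infinitely many $j$. For those $j$, apply (B.7) with $n=\lfloor N^{2\beta+k}\rfloor$. This gives (3). ∎
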